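\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PNS}{\mathrm{PNS}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\title{The exact trade-off between discarded information and lost width for bounds on probabilities of causation from combined data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Merging covariate values into strata widens the bounds on probabilities of causation from combined experimental and observational data. Deja (2026) proved that strata which discard the information $I$ lose a width of at most $\kappa\sqrt{I/2}$, with $\kappa=6$ for the probability of necessity and sufficiency under equal allocation to the design arms. The present paper determines the largest possible loss for this probability exactly, at every value of $I$ and for a two-dimensional region of allocations. Under equal allocation the curve consists of two explicit arcs joined by a segment, and four covariate values attain each of its points. The best constant of the square-root bound is found for every allocation. It equals $\sqrt{15}$ under equal allocation and takes its minimum $2+\sqrt2$ when the free-choice arm receives the share $2-\sqrt2$. For every Lipschitz bound functional with concave width, $\kappa$ is replaced by a constant that is never larger, is optimal within a factor $\sqrt2$, and is exactly optimal for equal Lipschitz coefficients. With $m$ treatments and equal allocation, the best constant that serves the sharp bounds of all counterfactual events lies between $\sqrt{20(m+1)}$ and $\sqrt{21(m+1)}$, whereas $\kappa$ grows linearly in $m$.
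\end{abstract}

\section{Introduction}\label{sec:intro}

A trial can show that a treatment raises the rate of recovery and still leave open how many patients recover because of the treatment. Pearl \cite{pearl} expressed such questions through the probability of necessity (PN), the probability of sufficiency (PS) and the probability of necessity and sufficiency (PNS). Tian and Pearl \cite{tian} found the sharp bounds on the three probabilities from an experiment combined with an observational study, and Shu and Li \cite{shu} recently proved the sharpness of closed-form bounds for treatments and outcomes with several values. Averaging the bounds over pre-treatment covariates can narrow them \cite{kuroki,mueller}. A sample supports only a few strata, so part of the narrowing is usually given up.

Deja \cite{deja} proposed to form the strata with the information bottleneck \cite{tishby} in a preference design \cite{rucker}, where some units are assigned a treatment and the others choose one. The main theorem of that paper bounds the width lost by $\kappa\sqrt{I/2}$, where $I$ is the conditional mutual information that the strata discard. An example there shows that the exponent $1/2$ cannot be raised. The theorem leaves open how large the loss can be at a given $I$, and the bound exceeded the largest possible loss throughout the accompanying simulation. That theorem is the closest earlier result, and no sharper bound for combined data appears to have been published.

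Related inequalities are known for prediction. Xu and Raginsky \cite{xu} and Gy\"orfi, Linder and Walk \cite{gyorfi} bounded an excess Bayes risk by the square root of a conditional mutual information, and Omanwar, Alajaji and Linder \cite{omanwar} extended such bounds to other divergences. Fedotov, Harremo\"es and Tops\o e \cite{fedotov} determined the exact curve behind Pinsker's inequality. Combined data add a constraint that these results do not involve: the distributions of the design arms must be compatible with one population. The constraint shapes the exact curve found below, and it also yields the smaller general constant.

The present paper has three main results. For the PNS, the least information that a given loss requires is an explicit function of the loss, for a region of allocations that contains the usual designs (Theorem~\ref{thm:exact} and Corollary~\ref{cor:equal}). For every allocation, the best constants of the square-root bound for the PNS and for the numerators of PN and PS have closed forms (Theorem~\ref{thm:constant}). For general bound functionals, a constant that never exceeds $\kappa$ is valid (Theorem~\ref{thm:general}) and nearly or exactly optimal (Proposition~\ref{prop:optimal}). The last result determines, within $2.5\%$ under equal allocation, the best constant for all counterfactual events at once (Corollary~\ref{cor:events}).

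\section{Stratified bounds from combined data}\label{sec:setting}

The setting is that of \cite{deja}. A unit has covariates $C$ with finite support, a choice $X^o$ among the treatments $1,\dots,m$, with $m\ge2$, and potential outcomes $Y_1,\dots,Y_m$ in a finite set. Independently of these variables, the unit enters a design arm $S\in\{1,\dots,m,o\}$ with probabilities $\pi_s>0$. The forced arm $j$ sets the treatment $X$ to $j$, the free-choice arm $o$ sets $X=X^o$, and the outcome is $Y=Y_X$. The augmented outcome is $V=(S,X,Y)$.

A distribution $q$ of $V$ is given by the arm distributions $q^j(y)=P(Y_j=y)$ and $q^o(j,y)=P(X^o=j,Y_j=y)$. Put
\[
p_j=\sum_y q^o(j,y),\qquad r^j(y)=q^j(y)-q^o(j,y).
\]
The set $\cD$ of distributions that come from a population is described by $r^j(y)\ge0$ for all $j$ and $y$. The condition is necessary because $r^j(y)=P(X^o\ne j,Y_j=y)$. It is sufficient because every $Y_j$ with $j\ne X^o$ can be drawn independently from $r^j/(1-p_j)$.

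A stratifier draws a stratum $T$ from a distribution $P(t\mid c)$, independently of everything else given $C$. Let $q_c$ and $q_t=\sum_cP(c\mid t)q_c$ be the distributions of $V$ given $C=c$ and given $T=t$. A bound functional consists of functions $L\le U$ on $\cD$ that enclose the probability of a fixed event on $(X^o,Y_1,\dots,Y_m)$ in every population. Its width is $W=U-L$. The width of the stratified bounds, the width lost and the information discarded are
\[
W_T=E\,W(q_T),\qquad \Delta_T=W_T-W_C,\qquad I_T=I(C;V\mid T)=E\,D(q_C\|q_T).
\]
Here $W_C=E\,W(q_C)$, and $D(q'\|q)=\sum_s\pi_sD(q'^s\|q^s)$ is the Kullback--Leibler divergence in nats.

A function $F$ on $\cD$ has the Lipschitz coefficients $h_s$ if $|F(q)-F(q')|\le\sum_sh_s\TV(q^s,q'^s)$, where $\TV$ is the total-variation distance. For a convex $L$ with coefficients $a_s$ and a concave $U$ with coefficients $b_s$, Deja \cite[Theorem 1]{deja} proved
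\begin{equation}\label{eq:deja}
0\le\Delta_T\le\kappa\sqrt{I_T/2},\qquad \kappa^2=\sum_s\frac{(a_s+b_s)^2}{\pi_s}.
\end{equation}
For the Tian--Pearl PNS bounds, $\kappa^2=4\sum_s1/\pi_s$.

\section{The width lost by the Tian--Pearl bounds}\label{sec:binary}

\subsection{Coordinates and mirror pairs}

Let $m=2$, code the outcome as $\pm1$, and write $\PNS=P(Y_1=1,Y_2=-1)$. A distribution $q$ is determined by $p=p_1$ and the vector $z=(u,v,\alpha,\beta)$, where
\[
u=E\,Y_1,\qquad v=E\,Y_2,\qquad \alpha=E[Y_1\mathbf 1\{X^o=1\}],\qquad \beta=E[Y_2\mathbf 1\{X^o=2\}].
\]
Define seminorms of $z$, also read as functions of $q$, by
\[
N_1=\max\{|\alpha|,|v-\beta|\},\qquad N_2=\max\{|\beta|,|u-\alpha|\},\qquad N=N_1+N_2.
\]
On the event $X^o=1$, the table of $(Y_1,Y_2)$ has the margins $(p\pm\alpha)/2$ and $(p\pm(v-\beta))/2$. A cell of a $2\times2$ table with given margins ranges over an interval whose length is the smallest margin, here $(p-N_1)/2$. The same argument applies on $X^o=2$, and the two tables can be filled separately. Hence
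\begin{equation}\label{eq:width}
\cD=\{N_1\le p,\ N_2\le1-p\},\qquad W=\tfrac12(1-N)
\end{equation}
for the sharp PNS bounds, which are the bounds of \cite{tian}. The sharp bounds on the numerators of PN and PS have the widths $(p-N_1)/2$ and $(1-p-N_2)/2$.

A \emph{mirror pair} is a stratum that merges two covariate values of equal mass with coordinates $(z,p)$ and $(-z,p)$ in $\cD$. The two-point example of \cite{deja} is a mirror pair in which only $u$ varies. With
\[
\phi(x)=\tfrac{1+x}{2}\log(1+x)+\tfrac{1-x}{2}\log(1-x)=\tfrac12x^2+O(x^4),
\]
the loss and the information of a mirror pair are
\begin{equation}\label{eq:pair}
\Delta=\tfrac12N(z),\qquad I=\pi_1\phi(u)+\pi_2\phi(v)+\pi_o\Big[p\,\phi\Big(\frac{\alpha}{p}\Big)+(1-p)\,\phi\Big(\frac{\beta}{1-p}\Big)\Big],
\end{equation}
where a term of weight zero is zero.

\subsection{The exact trade-off}

Call an allocation \emph{balanced} if each of $\pi_1^{-2},\pi_2^{-2},\pi_o^{-2}$ is at most the sum of the other two and $\pi_o^2\le8\min\{\pi_1^2,\pi_2^2\}$. For $\pi_1=\pi_2$ the condition reads $1/(1+2\sqrt2)\le\pi_o\le2-\sqrt2$, a range that contains $1/3$ and $1/2$.

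Let $\lambda_*$ solve $\sum_s\tanh(\lambda_*/\pi_s)=1$. For $\lambda\ge0$ put
\[
\bar\lambda=\min\{\lambda,\lambda_*\},\qquad \gamma=1-e^{-2\lambda/\pi_o},\qquad \eta=\tfrac12\pi_o\log(1+\gamma),
\]
and define
\begin{align*}
\Psi_0(\lambda)&=\lambda-\bar\lambda+\sum_s\pi_s\log\cosh(\bar\lambda/\pi_s),\\
\Psi_j(\lambda)&=\lambda-\eta+\pi_j\log\cosh(\eta/\pi_j),\qquad j=1,2.
\end{align*}
With $\Psi=\max\{\Psi_0,\Psi_1,\Psi_2\}$, let
\[
R(\Delta)=\sup_{\lambda\ge0}\,[\,2\lambda\Delta-\Psi(\lambda)\,],\qquad 0\le\Delta\le\tfrac12 .
\]
By \eqref{eq:width}, every loss lies in $[0,1/2]$.

\begin{theorem}[Exact trade-off for the PNS]\label{thm:exact}
Under a balanced allocation, the Tian--Pearl PNS bounds satisfy
\[
I(C;V\mid T)\ge R(\Delta_T)
\]
for every population and every stratifier. For every $\Delta\in[0,1/2]$, some population with at most four covariate values and some stratifier with at most two strata have $\Delta_T=\Delta$ and $I(C;V\mid T)=R(\Delta)$.
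\end{theorem}

\begin{proof}
\emph{The inequality.} It suffices to show, for all $q,q'\in\cD$ and $\lambda>0$, that
\begin{equation}\label{eq:pointwise}
D(q'\|q)\ge\lambda[N(q')-N(q)]-\Psi(\lambda).
\end{equation}
Taking $q'=q_C$ and $q=q_T$ and averaging then gives $I_T\ge2\lambda\Delta_T-\Psi(\lambda)$.

The tool is a variational bound in the form used by Nguyen, Wainwright and Jordan \cite{nguyen}. For positive functions $\rho_s$ on the cells of the arms,
\begin{equation}\label{eq:variational}
D(q'\|q)\ge A-B,\qquad A=\sum_s\pi_sE_{q'^s}\log\rho_s,\qquad B=\sum_s\pi_sE_{q^s}(\rho_s-1).
\end{equation}
The bound follows from $\log x\le x-1$ at $x=\rho_sq^s/q'^s$. In each case below, the functions are chosen so that $A\ge\lambda N(q')-\Psi(\lambda)$ and $B\le\lambda N(q)$. The computations use $\log(1+Y\tanh x)=xY-\log\cosh x$ for $Y=\pm1$.

Reversing the sign of the outcome under one treatment, in both $q$ and $q'$, negates $(u,\alpha)$ or $(v,\beta)$ and preserves $\cD$, $N$ and $D$. Exchanging the two treatments preserves balance and $\Psi$. After these operations, $N(q')$ equals one of
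\[
\text{(a) }\ u'+v'-\alpha'-\beta',\qquad\text{(b) }\ u',\qquad\text{(c) }\ \alpha'+\beta',\qquad\text{(d) }\ u'-2\alpha'.
\]
Indeed, (a) comes from the sum $|v'-\beta'|+|u'-\alpha'|$, (c) comes from $|\alpha'|+|\beta'|$, and (b) and (d) come from $|\alpha'|+|u'-\alpha'|$ with equal and with opposite signs.

\emph{Cases (a), (b) and (c).} First let $\lambda\le\lambda_*$, and put $\xi_s=\tanh(\lambda/\pi_s)$ and $\mu_s=\pi_s\xi_s\le\lambda$. In case (a) take $\rho_1=1+\xi_1Y$, $\rho_2=1+\xi_2Y$ and $\rho_o=1-\xi_oY$. Then $A=\lambda N(q')-\Psi_0(\lambda)$ and
\begin{align*}
B&=\mu_2(v-\beta)+(\mu_1-\mu_o)\alpha+\mu_1(u-\alpha)+(\mu_2-\mu_o)\beta\\
&\le(\mu_2+|\mu_1-\mu_o|)\,N_1(q)+(\mu_1+|\mu_2-\mu_o|)\,N_2(q).
\end{align*}
Now $\lambda-\mu_s=\lambda\chi(\lambda^2/\pi_s^2)$ with $\chi(x)=1-\tanh(\sqrt x)/\sqrt x$. The partial fraction expansion of the hyperbolic tangent has the form $\tanh(\sqrt x)/\sqrt x=\sum_{n\ge1}2/(x+x_n)$ with constants $x_n>0$. So $\chi$ is increasing and concave with $\chi(0)=0$, and hence subadditive. By balance, the three numbers $\lambda-\mu_s$ satisfy the triangle inequalities. Thus $|\mu_1-\mu_o|\le\lambda-\mu_2$ and $|\mu_2-\mu_o|\le\lambda-\mu_1$, which gives $B\le\lambda N(q)$.

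In case (b) take $\rho_1=1+\xi_1Y$, and in case (c) take $\rho_o=1+\xi_oY$, with the other functions equal to $1$. Then $A\ge\lambda N(q')-\Psi_0(\lambda)$. Also $B$ equals $\mu_1u$ or $\mu_o(\alpha+\beta)$, and both are at most $\lambda N(q)$.

This proves \eqref{eq:pointwise} in the three cases for $\lambda\le\lambda_*$, with $\Psi_0$ in place of $\Psi$. The same inequality for $\lambda>\lambda_*$ follows from the one at $\lambda_*$, because $N(q')-N(q)\le1$.

\emph{Case (d).} Let $\lambda>0$ be arbitrary and put $\xi=\tanh(\eta/\pi_1)$. Take $\rho_1=1+\xi Y$, $\rho_2=1$ and $\rho_o=1-\gamma Y\mathbf 1\{X=1\}$. The definitions give $\pi_o\log(1-\gamma)=-2\lambda$ and $\pi_o\log(1+\gamma)=2\eta$, so $\eta\le\pi_o\gamma/2\le\lambda$ and
\begin{align*}
A&=\eta u'-\pi_1\log\cosh(\eta/\pi_1)-\lambda(p'+\alpha')+\eta(p'-\alpha')\\
&=\lambda(u'-2\alpha')-(\lambda-\eta)(u'-\alpha'+p')-\pi_1\log\cosh(\eta/\pi_1).
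\end{align*}
Since $q'\in\cD$, the factor $u'-\alpha'+p'$ is at most $1$, and therefore $A\ge\lambda N(q')-\Psi_1(\lambda)$. Further,
\[
B=\pi_1\xi\,(u-\alpha)-(\pi_o\gamma-\pi_1\xi)\,\alpha ,
\]
so $B\le\lambda N(q)$ follows once $\pi_1\xi$ and $\pi_o\gamma-\pi_1\xi$ are shown to lie in $[0,\lambda]$. The inequality $0\le\pi_1\xi\le\eta$ settles the first number and the sign of the second. The bound $\tanh x\ge x-x^3/3$ and the condition $\pi_o^2\le8\pi_1^2$ give
\[
\pi_1\xi\ge\eta-\frac{\eta^3}{3\pi_1^2}\ge\eta-\frac{\pi_o^3\gamma^3}{24\pi_1^2}\ge\eta-\frac{\pi_o\gamma^3}{3}.
\]
Hence $\pi_o\gamma-\pi_1\xi\le\pi_o(\gamma+\gamma^3/3)-\eta\le\pi_o\artanh\gamma-\eta=\lambda$. This completes \eqref{eq:pointwise}.

\emph{Attainment.} Fix $\lambda\ge0$ and recall that $\phi(\tanh x)=x\tanh x-\log\cosh x$. Put $\xi_s=\tanh(\bar\lambda/\pi_s)$, so that $\sum_s\xi_s\le1$, with equality if $\lambda>\bar\lambda$. The \emph{three-arm pair} is the mirror pair with
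\[
p=\frac{1-\xi_1}{1+\xi_o},\qquad z=\big(\xi_1,\ \xi_2,\ -p\xi_o,\ -(1-p)\xi_o\big).
\]
It lies in $\cD$, because $u-\alpha=1-p$ and $v-\beta=p-1+\sum_s\xi_s\le p$. It has $2\Delta\ge\sum_s\xi_s$ and $I=\sum_s\pi_s\phi(\xi_s)$, so $2\lambda\Delta-I\ge\Psi_0(\lambda)$.

With $\xi=\tanh(\eta/\pi_1)$, the \emph{two-arm pair} is the mirror pair with
\[
p=\frac{1-\xi}{1+\gamma},\qquad z=(\xi,\ 0,\ -p\gamma,\ 0).
\]
It has $N_1=p\gamma$ and $N_2=1-p$, so it lies in $\cD$ and $2\Delta=1-p(1-\gamma)$. From $\pi_o\phi(\gamma)=(1+\gamma)\eta-(1-\gamma)\lambda$ and $\xi+p(1+\gamma)=1$,
\[
I=\pi_1\phi(\xi)+\pi_op\,\phi(\gamma)=\eta-\pi_1\log\cosh(\eta/\pi_1)-\lambda p(1-\gamma).
\]
Thus $2\lambda\Delta-I=\Psi_1(\lambda)$, and exchanging the treatments gives $\Psi_2(\lambda)$.

The points $(\Delta,I)$ of all mirror pairs form a compact set that contains the origin and a point with $\Delta=1/2$. The lower boundary $\underline R$ of its convex hull is a closed, convex and nondecreasing function on $[0,1/2]$. It is therefore the supremum of its affine minorants $2\lambda\Delta-\psi$ with $\lambda\ge0$. The pairs above force $\psi\ge\Psi(\lambda)$ for each such minorant, so $\underline R\le R$. A boundary point of the hull lies on a supporting line and is a mixture of at most two mirror pairs. Using each pair as a stratum realizes the mixture, and the first part of the proof then gives $\underline R\ge R$.
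\end{proof}

The passage from supporting lines to a convex boundary is a standard step for trade-offs in information theory, used for example by Witsenhausen and Wyner \cite{witsenhausen}. Under equal allocation the boundary can be written out.

\begin{corollary}[Equal allocation]\label{cor:equal}
Let $\pi_1=\pi_2=\pi_o=1/3$, and put
\[
\gamma_*=\frac{5-\sqrt{17}}2,\qquad\Delta_1=\frac{15-\sqrt{17}}{32}\approx0.340,\qquad\Delta_2=\frac{3(\sqrt{17}-3)}{8}\approx0.421.
\]
On $[0,\Delta_1]$ the graph of $R$ is the arc
\[
\Delta=\frac{\gamma(5+\gamma)}{2(1+\gamma)(2+\gamma)},\qquad R=\frac13\,\phi\Big(\frac{\gamma}{2+\gamma}\Big)+\frac{2\,\phi(\gamma)}{3(1+\gamma)(2+\gamma)},\qquad0\le\gamma\le\gamma_*.
\]
On $[\Delta_1,\Delta_2]$ the function $R$ is affine, and on $[\Delta_2,1/2]$ it equals $\phi(2\Delta/3)$.
\end{corollary}

\begin{proof}
Here $\gamma=1-e^{-6\lambda}$, and $\lambda_*$ corresponds to $\gamma=1/2$. Substitution gives
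\[
e^{3(\Psi_1-\lambda)}=\frac{2+\gamma}{2(1+\gamma)},\qquad e^{3(\Psi_0-\lambda)}=\frac{(2-\gamma)^3}{8(1-\gamma)}\quad\text{for }\gamma\le\tfrac12 .
\]
The difference $\Psi_0-\Psi_1$ therefore has the sign of $\gamma^2(5\gamma-2-\gamma^2)$. So $\Psi=\Psi_1$ for $\gamma\le\gamma_*$ and $\Psi=\Psi_0$ for $\gamma_*\le\gamma\le1/2$.

By Theorem~\ref{thm:exact}, a mirror pair with $2\lambda\Delta-I\ge\Psi(\lambda)$ satisfies this inequality with equality and lies on the graph of $R$. For $\gamma\le\gamma_*$ the two-arm pairs, with $\xi=\gamma/(2+\gamma)$, trace the first arc. For $\gamma_*\le\gamma\le1/2$ the three-arm pairs have $\xi_s=\gamma/(2-\gamma)$, $2\Delta=3\xi_s$ and $I=\phi(\xi_s)$, and they trace the second arc. At $\gamma_*$ the two pairs have the losses $\Delta_1$ and $\Delta_2$ and lie on the same supporting line.
\end{proof}

\subsection{The best constant and the best allocation}

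The best bound of the form \eqref{eq:deja} can be found without the balance condition.

\begin{theorem}[Best constants]\label{thm:constant}
For every allocation, the smallest constant $\kappa_{\PNS}$ such that the Tian--Pearl PNS bounds satisfy $\Delta_T\le\kappa_{\PNS}\sqrt{I_T/2}$ for all populations and stratifiers is given by
\[
\kappa_{\PNS}^2=\max\Big\{\frac1{\pi_1}+\frac1{\pi_2}+\frac1{\pi_o},\ \ \frac1{\pi_1}+\frac4{\pi_o},\ \ \frac1{\pi_2}+\frac4{\pi_o}\Big\}.
\]
For the numerators of PN and PS, the squares of the smallest constants are $1/\pi_2+1/\pi_o$ and $1/\pi_1+1/\pi_o$. The minimum of $\kappa_{\PNS}$ over allocations is $2+\sqrt2$, attained at $\pi_o=2-\sqrt2$ and $\pi_1=\pi_2$.
\end{theorem}

\begin{proof}
For $q,q'\in\cD$ put $t_s=\TV(q^s,q'^s)$. Then $|u'-u|=2t_1$, $|v'-v|=2t_2$ and $|\alpha'-\alpha|+|\beta'-\beta|\le2t_o$. Hence
\[
W(q)-W(q')\le\tfrac12N(z'-z)\le\max\{t_1+t_2+t_o,\ t_1+2t_o,\ t_2+2t_o\}.
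\]
The remaining steps of the upper bound follow \cite{deja}. Pinsker's inequality gives $\sum_s\pi_st_s^2\le D(q'\|q)/2$, so by Cauchy--Schwarz the maximum is at most $\kappa_{\PNS}\sqrt{D(q'\|q)/2}$. Averaging and Jensen's inequality give the bound. For PN, the affine term $p/2$ of the width cancels in $\Delta_T$, and $N_1(z'-z)/2\le t_2+t_o$. The case of PS is symmetric.

For the converse, fix $p\in(0,1)$ and consider mirror pairs with $z=\epsilon z_0$, which lie in $\cD$ for small $\epsilon$. By \eqref{eq:pair}, the limit of $2\Delta^2/I$ as $\epsilon\to0$ is at least
\begin{align}
&1/\pi_1+1/\pi_2+1/\pi_o&&\text{for }z_0=(1/\pi_1,\ 1/\pi_2,\ -p/\pi_o,\ -(1-p)/\pi_o),\notag\\
&1/\pi_1+4p/\pi_o&&\text{for }z_0=(1/\pi_1,\ 0,\ -2p/\pi_o,\ 0).\label{eq:local}
\end{align}
Letting $p\to1$ and exchanging the treatments gives the three terms. For PN the loss of a mirror pair is $N_1/2$. The direction $z_0=(0,1/\pi_2,0,-(1-p)/\pi_o)$ gives the limit $1/\pi_2+(1-p)/\pi_o$, and $p\to0$ gives the claim.

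Finally, $\kappa_{\PNS}^2\ge2/(1-\pi_o)+4/\pi_o\ge(2+\sqrt2)^2$ by Cauchy--Schwarz. At the stated allocation the last two terms of the maximum equal $(2+\sqrt2)^2=6+4\sqrt2$, and the first term, $5+9\sqrt2/2$, is smaller.
\end{proof}

\section{The width lost by a general bound functional}\label{sec:general}

\subsection{A constant that uses compatibility}

Let $m\ge2$ and the finite outcome set be arbitrary. Let the width $W\ge0$ be concave on $\cD$ with Lipschitz coefficients $h_s$, and put $\bar h=\max_{1\le j\le m}h_j$. Under the assumptions of \eqref{eq:deja}, the choice $h_s=a_s+b_s$ is admissible.

The constant $\kappa$ charges every arm its full coefficient. The next lemma shows that the arms share one budget, and that the cells observed in the free-choice arm are partly exempt from it.

\begin{lemma}[Supporting terms]\label{lem:support}
For every $q_*\in\cD$ there is an affine function $\ell(q)=\ell_0+\sum_sE_{q^s}f^s$ with $0\le f^s\le h_s$, $\ell\ge W$ on $\cD$ and $\ell(q_*)=W(q_*)$, such that every $q\in\cD$ satisfies
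\begin{equation}\label{eq:budget}
\sum_{j,y}\Big\{r^j(y)f^j(y)+q^o(j,y)\big[(f^j(y)-h_o)^++(f^o(j,y)-\bar h)^+\big]\Big\}\le\ell(q).
\end{equation}
\end{lemma}

\begin{proof}
On the affine space of tuples of signed measures with mass one in every arm, form the usual Lipschitz extension
\[
\widetilde W(q)=\max_{q'\in\cD}\Big[W(q')-\tfrac12\sum_sh_s\|q^s-q'^s\|_1\Big].
\]
The extension is finite and concave, agrees with $W$ on $\cD$ and has the coefficients $h_s$. Let $\ell$ be an affine majorant of $\widetilde W$ that touches it at $q_*$. Moving a unit of mass between two cells of arm $s$, starting from $q_*$, lowers $\widetilde W$ by at most $h_s$, and hence lowers $\ell$ by at most $h_s$. So $f^s$ has oscillation at most $h_s$, and $\ell_0$ can be chosen to make $\min f^s=0$ in every arm.

Put $g(j,y)=\ell_0+f^j(y)+f^o(j,y)$, so that $\ell(q)=\sum_{j,y}[r^j(y)f^j(y)+q^o(j,y)g(j,y)]$. Consider the population in which every unit has $X^o=j$, $Y_j=y$ and every other $Y_i$ at a zero of $f^i$. There $\ell=g(j,y)$, so $g\ge0$. Evaluating $g$ at a zero of $f^o$ gives $\ell_0\ge-\bar h$, and evaluating $g(1,\cdot)$ at a zero of $f^1$ gives $\ell_0\ge-h_o$. Thus $g$ dominates both $(f^j-h_o)^+$ and $(f^o-\bar h)^+$. The first of these vanishes if $h_o\ge\bar h$ and the second vanishes otherwise, so $g$ dominates their sum.
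\end{proof}

For $h,b,\sigma\ge0$ define
\[
d(h,b,\sigma)=h-(h-b)^+\min\{1,\sigma/h\},\qquad d(0,b,\sigma)=0 .
\]
The next lemma is a one-sided form of Pinsker's inequality, obtained by the transportation method \cite{boucheron}. Controlling a variance by a mean is the idea behind self-bounding functions \cite{boucheron} and behind the scale-sensitive information ratio of Bubeck and Sellke \cite{bubeck}. The threshold $b$ adapts the idea to \eqref{eq:budget}.

\begin{lemma}[One-sided change of measure]\label{lem:transport}
Let $Z$ take values in $[0,h]$ on a finite set, and let $d=d(h,b,\sigma)$. For all distributions $P,Q$ and every $\lambda>0$,
\[
E_PZ-E_QZ\le\frac{D(Q\|P)}{\lambda}+\frac\lambda8\big[d^2+4\sigma E_P(Z-b)^+\big].
\]
\end{lemma}

\begin{proof}
The inequality $x(x-d)\le\sigma(x-b)^+$ holds on $[0,h]$. For $x\le\min\{b,h\}$ it holds because $d\ge\min\{b,h\}$. If $b<h$, it holds at $x=h$ because $h(h-d)=(h-b)\min\{h,\sigma\}$, and then on $[b,h]$ by convexity. Under every distribution, therefore,
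\[
\Var Z\le E(Z-d/2)^2\le d^2/4+\sigma E(Z-b)^+ .
\]
Let $P_t\propto e^{-tZ}P$. The mean of $(Z-b)^+$ under $P_t$ is nonincreasing in $t$, since its derivative is minus a covariance of two nondecreasing functions of $Z$. For $t\ge0$ the second derivative $\Var_{P_t}Z$ of $\log E_Pe^{-tZ}$ is thus at most $\nu=d^2/4+\sigma E_P(Z-b)^+$. Hence $\log E_Pe^{-\lambda Z}\le-\lambda E_PZ+\lambda^2\nu/2$. The Donsker--Varadhan inequality $-\lambda E_QZ\le D(Q\|P)+\log E_Pe^{-\lambda Z}$ completes the proof.
\end{proof}

For $\tau,w\ge0$ put
\begin{gather*}
H_f(\tau)=\max_{1\le i\le m}\Big[\frac{d(h_i,h_o,\tau\pi_i)^2}{\pi_i}+\sum_{j\ne i}\frac{d(h_j,0,\tau\pi_j)^2}{\pi_j}\Big],\qquad H_o(\tau)=\frac{d(h_o,\bar h,\tau\pi_o)^2}{\pi_o},\\
\kappa_*(w)^2=\min_{\tau\ge0}\,[\,4\tau w+H_f(\tau)+H_o(\tau)\,],
\end{gather*}
where $j$ runs over the forced arms. At $\tau=0$ the last bracket equals $\sum_sh_s^2/\pi_s$, so $\kappa_*(w)\le\kappa$ for $h_s=a_s+b_s$.

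\begin{theorem}[Information bound for general functionals]\label{thm:general}
For a bound functional whose width is concave with Lipschitz coefficients $h_s$, every stratifier satisfies
\[
0\le\Delta_T\le\kappa_*(W_T)\sqrt{I(C;V\mid T)/2}.
\]
\end{theorem}

\begin{proof}
Concavity gives $\Delta_T\ge0$, and it suffices to treat $\Delta_T>0$. Let $\ell_c$, with functions $f_c^s$, be the term of Lemma~\ref{lem:support} at $q_c$, and put $M=E\,\ell_C(q_T)\ge W_T$. Let $P_t$ be the law of $C$ given $T=t$. For a cell $\omega$ of arm $s$ with $q_t^s(\omega)>0$, let $P_{t,s,\omega}$ be the law of $C$ given the stratum, the arm and the cell. Bayes' rule, $P_t(c)q_c^s(\omega)=q_t^s(\omega)P_{t,s,\omega}(c)$, gives
\begin{align*}
M-W_C&=\sum_{t,s,\omega}P(t)q_t^s(\omega)\big[E_{P_t}f_C^s(\omega)-E_{P_{t,s,\omega}}f_C^s(\omega)\big],\\
I_T&=\sum_{t,s,\omega}P(t)q_t^s(\omega)\,\pi_sD(P_{t,s,\omega}\|P_t).
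\end{align*}
Fix $\tau\ge0$ and $\lambda>0$. By Lemma~\ref{lem:transport} with the parameters $\lambda/\pi_s$ and $\sigma=\tau\pi_s$, for every $b\ge0$ each bracket in the first sum is at most
\[
\frac{\pi_s}{\lambda}D(P_{t,s,\omega}\|P_t)+\frac\lambda8\Big[\frac{d(h_s,b,\tau\pi_s)^2}{\pi_s}+4\tau E_{P_t}(f_C^s(\omega)-b)^+\Big].
\]
In the free-choice arm use $b=\bar h$. In the forced arm $j$ split the weight as $q_t^j(y)=r_t^j(y)+q_t^o(j,y)$, and use $b=0$ on the first part and $b=h_o$ on the second.

By \eqref{eq:budget} for $\ell_c$ at $q_t$, the weighted positive parts sum to at most $M$. In a stratum with choice probabilities $p_j$, the two parts of arm $j$ have the masses $1-p_j$ and $p_j$. The terms $d^2/\pi_j$ of the forced arms therefore sum to the average, with weights $p_i$, of the brackets in the definition of $H_f$. With $H=H_f(\tau)+H_o(\tau)$ it follows that
\[
M-W_C\le I_T/\lambda+\lambda(H+4\tau M)/8 .
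\]
Optimizing $\lambda$ gives $(M-W_C)^2\le(H+4\tau M)I_T/2$. Since $0\le W_C<W_T\le M$,
\[
\Delta_T^2\le\Big(\frac{W_T}{M}\Big)^2(M-W_C)^2\le(H+4\tau W_T)\,I_T/2,
\]
and the minimum over $\tau$ is the claim.
\end{proof}

\begin{proposition}[Optimality of the constant]\label{prop:optimal}
Fix $m$, the allocation, the coefficients $h_s$ and $w\in(0,1]$. Suppose that $\Delta_T\le\kappa'\sqrt{I_T/2}$ holds for every finite outcome set, every functional as in Theorem~\ref{thm:general}, and every population and stratifier with $W_T=w$. Then $\kappa'\ge\kappa_*(w)/\sqrt2$. If all $m+1$ coefficients are equal, then $\kappa'\ge\kappa_*(w)$.
\end{proposition}

Appendix~\ref{app:optimal} gives the proof. The free-choice arm puts a floor under the constant, because $\kappa_*(w)^2\ge\min\{h_o,\bar h\}^2/\pi_o$ however small the width $w$ is. Proposition~\ref{prop:optimal} shows that a floor of this order is unavoidable with combined data.

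\subsection{Sharp bounds of arbitrary events}

The sharp bounds of an event are the minimum and the maximum of its probability over the populations with the distribution $q$. They are the optimal values of a linear program, as in Balke and Pearl \cite{balke}. For $2\le k\le m$ and fixed outcome values, write $\PNS(k)=P(Y_1=y_1,\dots,Y_k=y_k)$. Let $\pi_{\min}$ be the smallest of the $m+1$ arm probabilities.

\begin{corollary}[One constant for all events]\label{cor:events}
The sharp bounds of every event on $(X^o,Y_1,\dots,Y_m)$ satisfy
\[
\Delta_T^2\le\frac{13+8W_T}{\pi_{\min}}\cdot\frac{I_T}2\le\frac{21}{\pi_{\min}}\cdot\frac{I_T}2 .
\]
For $\PNS(k)$ the number $21$ can be replaced by $29/4$. Under equal allocation and for every $m\ge2$, no number below $20$ is valid for all events, and no number below $5$ is valid for $\PNS(k)$.
\end{corollary}

\begin{proof}
For an event $\mathcal E$, linear programming duality expresses $U(q)$ as the minimum of $\sum_{j,y}[r^j(y)f^j(y)+q^o(j,y)g(j,y)]$ subject to
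\[
g(i,y_i)+\sum_{j\ne i}f^j(y_j)\ge\mathbf 1_{\mathcal E}(i,y_1,\dots,y_m)\quad\text{for all }(i,y_1,\dots,y_m).
\]
Subtracting a constant from $f^j$ and adding it to $g(i,\cdot)$ for all $i\ne j$ changes neither the constraints nor the objective. So one may assume $\min f^j=0$ for every $j$, and the constraints then force $g\ge0$. Truncating all functions at $1$ keeps the constraints and does not raise the objective. Thus $U$ is the minimum of a fixed family of affine functions, with coefficients $f^j(y)\in[0,1]$ in the forced arms and $g(j,y)-f^j(y)\in[-1,1]$ in the free-choice arm. The same holds for $1-L$, the upper bound of the complement. Hence $W$ is concave with $h_j=2$ and $h_o=4$. At $\tau=2/\pi_{\min}$ one has $H_f\le4/\pi_{\min}$ and $H_o\le9/\pi_{\min}$, and Theorem~\ref{thm:general} gives the first claim.

For $\PNS(k)$ put $e_j=q^j(y_j)$ and $o_j=q^o(j,y_j)$. Shu and Li \cite[Theorem 7]{shu} proved, up to a relabeling of the outcomes, that the sharp bounds are
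\begin{align*}
L&=\max\Big\{0,\ \sum_{j\le k}e_j-k+1,\ \max_{i\le k}\Big[o_i+\sum_{j\le k,\,j\ne i}(e_j+p_j-o_j)-k+1\Big]\Big\},\\
U&=\min\Big\{\sum_{j\le k}o_j+\sum_{j>k}p_j,\ \min_{j\le k}e_j,\ \min_{J\subseteq\{1,\dots,k\},\,|J|\ge2}\frac{\sum_{j\in J}(e_j-o_j)}{|J|-1}\Big\}.
\end{align*}
In every term, $e_j$ has a coefficient in $[0,1]$, and the free-choice arm enters through the probability of one event with a coefficient in $[-1,1]$. The width is the minimum of the differences of an upper and a lower term, so $h_j=1$ and $h_o=2$ are admissible. The value $\tau=1/\pi_{\min}$ gives $\kappa_*(W_T)^2\le(4W_T+1+9/4)/\pi_{\min}\le29/(4\pi_{\min})$.

For the lower bounds, take the mirror pairs of \eqref{eq:local}. Let every unit choose treatment $1$ or $2$, and let $Y_3,\dots,Y_m$ be constant, with $Y_j=y_j$ for $3\le j\le k$. The additional arms carry no information, and $\PNS(k)$ reduces to the binary PNS after a relabeling. With $\pi_s=1/(m+1)$ the ratio $2\Delta^2/I$ approaches $5(m+1)$. In the coding $\pm1$, the event $\{Y_1\ne Y_2\}$ has the probability $2\,\PNS-(u-v)/2$. Its sharp bounds have twice the width of the PNS bounds, so its ratio approaches $20(m+1)$.
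\end{proof}

The gain over \eqref{eq:deja} grows with the number of treatments. For $\PNS(m)$, suppose that every unit chooses one fixed treatment other than $j$ and has $Y_i=y_i$ for all $i\ne j$. Then $L=U=e_j$, so all admissible coefficients satisfy $a_j,b_j\ge1$. Under equal allocation this forces $\kappa>2m$, whereas the best constant lies between $\sqrt{5(m+1)}$ and $\sqrt{7.25(m+1)}$.

\section{Discussion}\label{sec:discussion}

\subsection{Reading of the trade-off}

Table~\ref{tab:compare} states how much information the strata may discard while a given loss is still guaranteed. Under equal allocation the exact trade-off allows at least $36/15=2.4$ times as much as \eqref{eq:deja} at every loss, and about four times as much at the largest loss. No bound in terms of $I(C;V\mid T)$ alone can allow more.

\begin{table}[ht]
\centering
\caption{Discarded information, in nats, that guarantees a loss of at most $\Delta$ for the Tian--Pearl PNS bounds under equal allocation.}\label{tab:compare}
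\begin{tabular}{lrrr}
\toprule
Bound & $\Delta=0.05$ & $\Delta=0.25$ & $\Delta\to0.5$\\
\midrule
Inequality \eqref{eq:deja}, $\Delta^2/18$ & 0.000139 & 0.00347 & 0.0139\\
Best constant, $2\Delta^2/15$ & 0.000333 & 0.00833 & 0.0333\\
Exact trade-off, $R(\Delta)$ & 0.000350 & 0.01124 & 0.0566\\
\bottomrule
\end{tabular}
\end{table}

The two arcs of Corollary~\ref{cor:equal} describe two kinds of unfavorable population. At small losses, nearly all units choose the same treatment. The outcome rate among these units then counts twice, once as an observed margin and once through the margin that it implies for the remaining units. The second contribution is limited by the share of the remaining units, which is the compatibility constraint used in case (d). At large losses this constraint becomes costly, and the worst population spreads its heterogeneity over all three arms. The double role of the free-choice arm also explains why the allocation with the smallest constant gives that arm about $59\%$ of the units.

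\subsection{Limitations}

The exact curve is proved for the binary PNS under balanced allocations. For other allocations the mirror pairs still reach every loss $\Delta$ with information at most $R(\Delta)$, and Theorem~\ref{thm:constant} gives the best constant, but the full curve is not determined here. The factor $\sqrt2$ in Proposition~\ref{prop:optimal} and the gaps in Corollary~\ref{cor:events} remain open.

Theorem~\ref{thm:general} uses concavity for the upper inequality, whereas \eqref{eq:deja} needs it only for the lower one. All bound functionals listed in \cite{deja} have a concave width. The results concern population quantities in the worst case and do not address the estimation of $I(C;V\mid T)$. The best allocation minimizes the constant, which need not minimize the sampling error of estimated bounds.

\section{Conclusions}\label{sec:conclusions}

Under a balanced allocation, the largest width that strata can lose in the PNS bounds at a given discarded information is an explicit curve, attained with at most four covariate values. The best constant of the square-root bound is known for every allocation and equals $\sqrt{15}$, in place of $6$, under equal allocation. For general bound functionals, the compatibility of the forced arms with the free-choice arm gives a constant that is optimal within a factor $\sqrt2$, and a single constant serves the sharp bounds of all counterfactual events.

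\appendix

\section{Optimality of the general constant}\label{app:optimal}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
Put $b_0=\min\{h_o,\bar h\}$. A \emph{configuration} consists of a probability vector $(p_j)$ and finitely valued random variables $A_j,B_j\in[0,h_j]$ and $G_j\in[-b_0,h_o-b_0]$ with $B_j+G_j\ge0$. Define
\begin{align*}
\text{cost}&=\sum_j\big[(1-p_j)E\,A_j+p_jE(B_j+G_j)\big],\\
\text{value}&=4\sum_j\Big[\frac{(1-p_j)\Var A_j+p_j\Var B_j}{\pi_j}+\frac{p_j\Var G_j}{\pi_o}\Big].
\end{align*}
For $w>0$ let $K(w)$ be the supremum of the values of the configurations with cost below $w$.

\emph{Step 1: $\kappa'^2\ge K(w)$.} Take a configuration with positive value and cost below $w$. By continuity, assume that $0<p_j<1$ for all $j$ and that all variables are functions on the cyclic group $\mathbb Z_n$ with the uniform distribution. Use the outcome set $\{0,1\}\times\mathbb Z_n$. For a small $\zeta>0$ and for $c\in\mathbb Z_n$, define $q$ and functions $f_c^s$ by
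\[
\begin{array}{c|cccc}
y&q^j(y)&q^o(j,y)&f_c^j(y)&f_c^o(j,y)\\\hline
(0,i)&(1-p_j-\zeta)/n&0&A_j(i+c)&0\\
(1,i)&(p_j+\zeta)/n&p_j/n&B_j(i+c)&G_j(i+c)
\end{array}
\]
The affine function $\ell_c(q')=\sum_sE_{q'^s}f_c^s$ has the Lipschitz coefficients $h_s$. It is nonnegative on $\cD$, because $f_c^j(y)\ge0$ and $f_c^j(y)+f_c^o(j,y)\ge0$. The number $w_0=\ell_c(q)$ does not depend on $c$ and is below $w$ for small $\zeta$. Therefore
\[
L=0,\qquad U=\min\{w,\ w-w_0+\min_c\ell_c\}
\]
is a bound functional for the empty event. Its width is concave with coefficients $h_s$, and $W(q)=w$.

Let $C$ be uniform on $\mathbb Z_n$, let $\bar f^s$ be the average of $f_c^s$ over $c$, and put
\[
q_c^s=q^s\,[\,1-\epsilon(f_c^s-\bar f^s)/\pi_s\,].
\]
These measures have mass one and average to $q$. For small $\epsilon$ they lie in $\cD$, because every $r^j(y)$ is positive at $q$. The number $\nu=\sum_s\pi_s^{-1}E_{q^s}(f_c^s-\bar f^s)^2$ does not depend on $c$, and $\ell_c(q_c)=w_0-\epsilon\nu$. A single stratum then has $W_T=w$, $\Delta_T\ge\epsilon\nu$ and $I_T=\epsilon^2\nu/2+O(\epsilon^3)$. Hence $\kappa'^2\ge4\nu$, and $4\nu$ tends to the value of the configuration as $\zeta\to0$.

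\emph{Step 2: a supporting line of $K$.} To mix two configurations, average their vectors $(p_j)$. Mix the laws of $(B_j,G_j)$ in proportion to the two contributions to $p_j$, and the laws of $A_j$ in proportion to the two contributions to $1-p_j$. The cost is linear under this operation and the value is concave, because a variance is concave in the law. So $K$ is concave, and it is also bounded and nondecreasing. It has a supergradient $4\tau\ge0$ at $w$, and every configuration satisfies
\begin{equation}\label{eq:support}
K(w)\ge4\tau w+(\text{value}-4\tau\,\text{cost}).
\end{equation}

\emph{Step 3: two configurations.} For every $(h,b,\sigma)$, with $d=d(h,b,\sigma)$, some variable $Z\in[0,h]$ has $4\Var Z-4\sigma E(Z-b)^+=d^2$. If $b\ge h$ or $\sigma\ge h$, take $Z$ uniform on $\{0,\min\{b,h\}\}$. Otherwise take $Z\in\{0,h\}$ with mean $d/2$, for which $Z(Z-d)=\sigma(Z-b)^+$. Call this variable extremal for $(h,b,\sigma)$. Variables that are not specified below are zero.

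First put $p_i=1$ at an index that attains $H_f(\tau)$. Take $A_j$ extremal for $(h_j,0,\tau\pi_j)$ when $j\ne i$, take $B_i$ extremal for $(h_i,h_o,\tau\pi_i)$, and put $G_i=-\min\{B_i,h_o\}$. The parenthesis in \eqref{eq:support} equals $H_f(\tau)+4\Var G_i/\pi_o$. If all coefficients equal $h$, then $G_i$ is uniform on $\{-h,0\}$ and the second summand is $h^2/\pi_o=H_o(\tau)$. In that case $K(w)\ge\kappa_*(w)^2$.

Next put $p_i=1$ at an index with $h_i=\bar h$. Take $Z$ extremal for $(h_o,\bar h,\tau\pi_o)$, and put $G_i=Z-b_0$ and $B_i=(b_0-Z)^+$. The cost is $E(Z-b_0)^+=E(Z-\bar h)^+$, so the parenthesis is at least $H_o(\tau)$. The two configurations together give
\[
K(w)\ge4\tau w+\max\{H_f(\tau),H_o(\tau)\}\ge\kappa_*(w)^2/2 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{pearl} J. Pearl, Probabilities of causation: three counterfactual interpretations and their identification, Synthese 121 (1999) 93--149.

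\bibitem{tian} J. Tian, J. Pearl, Probabilities of causation: bounds and identification, Annals of Mathematics and Artificial Intelligence 28 (2000) 287--313.

\bibitem{shu} X. Shu, A. Li, Unified sharp bounds on probabilities of causation, arXiv:2610.27398, 2026.

\bibitem{kuroki} M. Kuroki, Z. Cai, Stratified analysis of `probabilities of causation', in: Conference on Uncertainty in Artificial Intelligence, 2006.

\bibitem{mueller} S. Mueller, A. Li, J. Pearl, Causes of effects: learning individual responses from population data, in: International Joint Conference on Artificial Intelligence, 2022.

\bibitem{deja} M. Deja, Bottleneck strata for bounds on probabilities of causation from combined experimental and observational data, arXiv:2611.37116, 2026.

\bibitem{tishby} N. Tishby, F. C. Pereira, W. Bialek, The information bottleneck method, in: Allerton Conference on Communication, Control, and Computing, 1999.

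\bibitem{rucker} G. R\"ucker, A two-stage trial design for testing treatment, self-selection and treatment preference effects, Statistics in Medicine 8 (1989) 477--485.

\bibitem{xu} A. Xu, M. Raginsky, Minimum excess risk in Bayesian learning, IEEE Transactions on Information Theory 68 (2022); arXiv:2012.14868.

\bibitem{gyorfi} L. Gy\"orfi, T. Linder, H. Walk, Lossless transformations and excess risk bounds in statistical inference, Entropy 25 (2023) 1394.

\bibitem{omanwar} A. Omanwar, F. Alajaji, T. Linder, Bounds on the excess minimum risk via generalized information divergence measures, arXiv:2505.24117, 2025.

\bibitem{fedotov} A. A. Fedotov, P. Harremo\"es, F. Tops\o e, Refinements of Pinsker's inequality, IEEE Transactions on Information Theory 49 (2003) 1491--1498.

\bibitem{nguyen} X. Nguyen, M. J. Wainwright, M. I. Jordan, Estimating divergence functionals and the likelihood ratio by convex risk minimization, IEEE Transactions on Information Theory 56 (2010) 5847--5861.

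\bibitem{witsenhausen} H. S. Witsenhausen, A. D. Wyner, A conditional entropy bound for a pair of discrete random variables, IEEE Transactions on Information Theory 21 (1975) 493--501.

\bibitem{boucheron} S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities: A Nonasymptotic Theory of Independence, Oxford University Press, 2013.

\bibitem{bubeck} S. Bubeck, M. Sellke, First-order Bayesian regret analysis of Thompson sampling, arXiv:1902.00681, 2019.

\bibitem{balke} A. Balke, J. Pearl, Bounds on treatment effects from studies with imperfect compliance, Journal of the American Statistical Association 92 (1997) 1171--1176.

\end{thebibliography}
\end{document}
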